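# Convergence Thresholds for Coalition Dynamics in Unweighted Max $k$-Cut Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coalition dynamics in the *max $k$-cut game* on unweighted graphs, where every node picks one of $k$ colors and wants few neighbors of its own color. A minimal improving coalition is known to enlarge the cut if $k=2$, if it has at most seven players, or if it is a clique. Carosi, Fioravanti, Gualà and Monaco asked whether some potential function handles all coalitions on unweighted graphs.

We show that, for every fixed $k\ge3$, no potential function handles even minimal coalitions of eight players at pairwise distance at most two. Once these coalitions are allowed, deciding whether an equilibrium can be reached from a given coloring is PSPACE-complete, and the shortest route to one can have $2^{\Omega(n)}$ steps. We then turn to sparse graphs. Dynamics of minimal coalitions converge if the maximum degree is at most $3k-1$ or the girth exceeds $2\log_2 n$. For $k\geq 3$ they can cycle on graphs of maximum degree $3k+2$ and girth $\Omega(\log n)$.

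## 1 Introduction

In the max $k$-cut game the players are the $n$ nodes of an undirected graph with $m$ edges. Each player selects one of $k$ colors and earns one unit for every neighbor of a different color. A *strong improvement* is a joint change of colors from which every deviating player strictly gains. It is *minimal* if no proper subset of these players has a strong improvement of its own.

A coloring without strong improvements is a *strong equilibrium* (SE). Restricting attention to coalitions of at most $q$ players gives the notion of $q$-SE. Restricting it to coalitions whose members are at pairwise distance at most $x$ gives the $x$-*local* strong equilibria ($x$-LSE) of Carosi, Fioravanti, Gualà and Monaco [2].

For unweighted graphs, it is proved in [2] that 5-SE and 1-LSE always exist. The method is to show that minimal coalitions of the permitted kind enlarge the cut. It therefore also shows that the players can find an equilibrium by themselves, from any coloring, in at most $m$ steps. Garuglieri et al. [4] pushed the method to seven players.

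Larger minimal coalitions may shrink the cut, as a twelve-player example in [2] shows. This leaves room for a different potential function. In [2] such a function is ruled out for weighted graphs, and the unweighted case is left open.

**Our results.** We answer this question negatively and find the exact point at which convergence fails. Allow the coalitions that have at most $q$ players and pairwise distances at most $x$, where $k,q,x$ are fixed and $q,x$ may be infinite. On unweighted graphs the following dichotomy holds.

| Parameters | Reaching a stable coloring from a given coloring |
|---|---|
| $k=2$, or $q\le7$, or $x=1$ | Minimal improvements always do so within $m$ steps. |
| $k\ge3$, $q\ge8$ and $x\ge2$ | It may be impossible, it may need $2^{\Omega(n)}$ steps, and deciding whether it is possible is PSPACE-complete. |

The first row is essentially known [2,4,6]. The second is our main result (Theorems 1 and 2). In our instances every coloring that can be reached has *at most one* strong improvement, even among coalitions of unbounded size. Hence no rule for selecting the deviating coalition can help.

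Section 5 examines the two special cases of [2], where an SE is obtained if the girth is at least $(n+3)/2$ or the maximum degree is at most $2k-1$. We show that minimal improvements converge already if the girth exceeds $2\log_2n$ or the maximum degree is at most $3k-1$. For each $k\ge3$, a single family of graphs shows that, as conditions for convergence, the first is optimal up to a constant factor and the second up to an additive 2.

Our lower bounds concern dynamics. They do not exclude equilibria that are unreachable from the initial coloring. The proofs of the preliminary facts are in the appendix.

**Further related work.** Gourvès and Monnot proved that strong improvements enlarge the cut when $k=2$ [6], and that they can cycle on weighted graphs with more colors [7]. Gogoi [5] recently disproved the conjecture of [2] that optimal colorings of unweighted graphs are always SE. His example is one cut-preserving deviation of sixteen players, and it does not address convergence. The complete multipartite graph in our Lemma 1 is used in a similar way there.

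For unilateral dynamics in games that lack a potential, PSPACE-completeness results are due to Fabrikant and Papadimitriou [3] and to Mirrokni and Skopalik [10]. We take from this line of work the plan of simulating a space-bounded machine. The difficulty here is that the game has an exact potential for single players, all edges have the same weight, and coalitions of every size must be controlled. Our token systems resemble the sliding tokens of Hearn and Demaine [8], and our girth argument follows Margulis [9].

## 2 Preliminaries

All graphs are simple and unweighted. For a coloring $\sigma$, let $\delta_v^i(\sigma)$ be the number of neighbors of $v$ with color $i$. The *cost* of $v$ is $c_v(\sigma)=\delta_v^{\sigma(v)}(\sigma)$, and $S(\sigma)$ is the number of bichromatic edges.

A step from $\sigma$ to $\sigma'\ne\sigma$ is a strong improvement if every player in $C=\{v:\sigma'(v)\neq\sigma(v)\}$ strictly lowers its cost. We call $C$ its coalition, since members who keep their color can always be omitted. The step is a *$(q,x)$-move* if $|C|\le q$ and any two members of $C$ are at distance at most $x$.

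A coloring is *$(q,x)$-stable* if it has no $(q,x)$-move, or equivalently no minimal one. Thus $q$-SE, $x$-LSE and SE correspond to $(q,\infty)$, $(\infty,x)$ and $(\infty,\infty)$. A *potential function* for a class of moves is a real function on colorings that strictly increases along each of them.

Let $e_C(\sigma)$ count the monochromatic edges inside $C$. The sum of the costs over $C$ counts these edges twice and the monochromatic edges leaving $C$ once. This gives the identity [4,5]

$$S(\sigma')-S(\sigma)=\sum_{v\in C}\big(c_v(\sigma)-c_v(\sigma')\big)-e_C(\sigma)+e_C(\sigma').\tag{1}$$

If $C$ is minimal and $|C|\ge2$, no member can improve alone, so

$$c_v(\sigma)\le\delta^i_v(\sigma)\quad\text{for all } v\in C \text{ and all colors } i.\tag{2}$$

In particular, every $v\in C$ then has a neighbor $u\in C$ with $\sigma(u)=\sigma'(v)$.

**Proposition 1** (cf. [2,4,6]). *A minimal strong improvement enlarges the cut if $k=2$, if $|C|\le 7$, or if $C$ is a clique.*

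It is convenient to describe examples with *fees*. Here a node $v$ of a graph $H$ pays a nonnegative integer $f_v(i)$ for using color $i$, on top of its cost. Fees can be simulated exactly.

**Lemma 1.** *Let $H$ be a graph with fees on $N$ nodes. One can add colored nodes to $H$ so that each $v\in H$ gets $f_v(i)$ new neighbors of color $i$ and, however $H$ is colored, no new node takes part in a strong improvement. This can be done in either of two ways:*

*(i) with $3kN$ new nodes, provided all fees are at most $2N$;*

*(ii) by attaching trees, with $k\sum_{v,i}f_v(i)$ new nodes of degree at most $k$.*

In the constructions below $k\ge3$, and three of the colors are identified with $\mathbb Z_3$.

## 3 Non-existence of a potential function for eight players

We first build a game whose strong improvements push tokens along a directed graph.

A *token system* consists of disjoint digraphs, called *tracks*, and a symmetric *conflict* relation between vertices of different tracks. The vertices are called *sites*. Each site has a *type* in $\mathbb Z_3$, and we require that:

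- every arc goes from some type $i$ to type $i+1$;
- sites of types 1 and 2 have in-degree and out-degree one;
- there is no directed cycle of length 3.

A *configuration* is a conflict-free set $T$ with one site in each track. These sites are *occupied* by a token, and the others are *vacant*. Two distinct sites of type 2 in the same track are called *linked*.

**The game.** Replace each site by a claw, that is, a center adjacent to three leaves. Add the following edges between claws.

1. For each arc, join its two claws completely.
2. For linked sites, join all leaves of one to all leaves of the other.
3. For conflicting sites of equal type, join the two centers.
4. For conflicting sites of types $i$ and $i+1$, join the leaves of the first to the center of the second.

Call this graph $H$ and let $N$ be its number of nodes. In a claw of type $i$, a leaf is *home* if it has color $i$ and *away* if it has color $i+1$. The center is *home* if it has color $i+1$ and *away* if it has color $i$.

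For a node $v$ in a claw of type $i$, let $r_v(j)$ count its neighbors in other claws whose home color is $j$. Set

$$f_v(i)=N-r_v(i),\qquad f_v(i+1)=N+1-r_v(i+1),\qquad f_v(j)=2N\ \text{ otherwise}.$$

We realize these fees by Lemma 1(i). A node that is home or away pays at most $2N$, so it never moves to any other color. For a set $T$ of sites, $\sigma_T$ is the coloring in which the claws of $T$ are entirely away and all other claws are home.

**The costs.** Suppose every node of $H$ is home or away. For a site $b$ of type $i$, let $\ell_b\in\{0,1,2,3\}$ count its away leaves, let $z_b\in\{0,1\}$ indicate that its center is away, and put $s_b=\ell_b-z_b$. Define:

- $P_b$ and $Q_b$, the sums of $s$ over the predecessors and over the successors of $b$, respectively;
- $X_b$, the sum of $\ell$ over the sites linked to $b$;
- $Y_b$ and $U_b$, the sums of $z$ over the sites of type $i$ and of type $i+1$, respectively, that conflict with $b$;
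- $Z_b$, the sum of $\ell$ over the sites of type $i-1$ that conflict with $b$.

The last four quantities are nonnegative. A predecessor $a$ of $b$ has $1+s_a$ nodes of color $i$ and none of color $i+1$. A successor $a$ has $3-s_a$ nodes of color $i+1$ and none of color $i$. The terms $r_v$ cancel what the other claws contribute when they are home. So the costs in the claw of $b$, including fees and minus $N$, are:

| | home | away |
|---|---|---|
| leaf | $z_b+P_b-X_b$ | $2-z_b-Q_b+X_b+U_b$ |
| center | $1+\ell_b-Q_b-Y_b$ | $3-\ell_b+P_b+Y_b+Z_b$ |

Let $T$ be a configuration and consider a step from $\sigma_T$ to $\sigma'$. Primed quantities refer to $\sigma'$. In $\sigma_T$ all six sums vanish at an occupied site, and $P_b,Q_b\in\{0,2\}$ at a vacant site. By the table, a node that changes color gains exactly when the corresponding inequality holds:

$$
\begin{aligned}
&\text{leaf of a vacant } b: && P_b+Q'_b+z'_b\ \ge\ 3+X_b+X'_b+U'_b, &&\text{(A)}\\
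&\text{center of a vacant } b: && \ell'_b\ \ge\ 3+P'_b+Q_b+Y_b+Y'_b+Z'_b, &&\text{(B)}\\
&\text{leaf of an occupied } t: && X'_t\ \ge\ z'_t+P'_t, &&\text{(C)}\\
&\text{center of an occupied } t: && Q'_t+Y'_t\ \ge\ 2+\ell'_t. &&\text{(D)}
\end{aligned}
$$

Equality means that the gain is exactly one.

**Lemma 2.** *Let $T$ be a configuration, and let $b$ be a successor of $t\in T$ that conflicts with no site of $T$. Then the step from $\sigma_T$ to $\sigma_{T-t+b}$ is an $(8,2)$-move, and it preserves the size of the cut.*

*Proof.* The coalition is the complete join of two claws, so it has eight nodes and diameter two. We have $P_b=Q'_t=2$, $\ell'_b=3$ and $z'_b=1$. Every other quantity in (A)–(D) is zero, so each player gains exactly one. The coalition contains nine monochromatic edges before the step, all between leaves, and one afterwards, between the centers. By (1) the cut changes by $8-9+1=0$. ∎

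The next lemma is the core of the argument. It shows that coalitions, however large, can only advance tokens.

**Lemma 3.** *Let $T$ be a configuration and let $\sigma_T\to\sigma'$ be any strong improvement. Then $\sigma'=\sigma_{T'}$, where $T'$ arises from $T$ by replacing some sites, each with a nonempty set of its successors. Moreover, a site of $T'\setminus T$ conflicts*

*(i) with no site of $T'$, and*

*(ii) with no site of $T$ of its own type.*

*Proof.* We proceed in four steps.

*Step 1: $X'_t=0$ for every occupied $t$.* Let $b$ be linked to $t$. Then $X_b=3$ and $P_b=0$. Also $Q'_b\le3$, since $b$ has one successor. So (A) fails and $\ell'_b=0$.

*Step 2: $s'_b\ge0$ for every site $b$.* The only possible negative value is $-1$, attained when $\ell'_b=0$ and $z'_b=1$. If a vacant $b$ has this value, (B) gives $P'_b\le-3$. Then at least three predecessors of $b$ have $s'=-1$, so $b$ has type 0. One of those predecessors is vacant, so by the same argument it also has type 0. This is absurd.

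If an occupied $t$ has $s'_t=-1$, its leaves have moved, and (C) with Step 1 gives $P'_t\le-1$. This is impossible because its predecessors are vacant.

Hence all $P'$ and $Q'$ are nonnegative, and (B) shows:

$$\text{if the center of a vacant } b \text{ moves, then } \ell'_b=3 \text{ and } P'_b=Q_b=Y_b=Y'_b=Z'_b=0.\tag{3}$$

A site $b$ that conflicts with an occupied site $t$ of its own type is vacant and has $Y_b\ge1$. Its center therefore stays, and so $Y'_t=0$. Now (C) and (D) show, for occupied $t$:

$$\text{if a leaf of } t \text{ moves, so does its center; if the center moves, then } Q'_t\ge2.\tag{4}$$

Fix a track with occupied site $t$. Let $W$ be the set of its vacant sites in which some node moves. By (3), every $b\in W$ has a moving leaf, so it satisfies (A), and $s'_b\ge1$. The other vacant sites of the track have $s'=0$.

*Step 3: $W\cup\{t\}$ contains no directed cycle.* Such a cycle has length at least 6, so it contains two sites of type 2. If $t$ has type 2, one of them is linked to $t$, and by the proof of Step 1 it is not in $W$.

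Otherwise both are in $W$, and at most one of them is a successor of $t$. Let $b$ be one that is not. Then $P_b=0$. The predecessor of $b$ is in $W$, so $z'_b=0$ by (3). Since $Q'_b\le3$ and $X'_b\ge1$, inequality (A) fails, a contradiction.

*Step 4: the shape of $W$.* Call $b\in W$ a *sink* if it has no successor in $W$. Suppose first that $t$ is not a successor of the sink $b$. Then $Q'_b=0$, so (A) forces $P_b=2$, $z'_b=1$ and $U'_b=0$. By (3) we get $\ell'_b=3$ and $P'_b=0$. Thus

$$b \text{ is a successor of } t,\quad\text{its claw is entirely away},\quad s'_t=0,\quad b\text{ has no predecessor in } W.\tag{5}$$

Suppose instead that $t$ is a successor of the sink $b$. Then $P_b=0$ and $Q_b=2$, so $z'_b=0$ by (3), and (A) gives $s'_t=Q'_b\ge3$. So the center of $t$ moves, and by (4) some successor of $t$ lies in $W$. Follow arcs inside $W$ from there to a sink. By Step 3 that sink exists and has no arc to $t$. So (5) applies to it and gives $s'_t=0$, a contradiction.

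Thus all sinks satisfy (5). Every site of $W$ leads to a sink within $W$, and sinks have no predecessors in $W$. Hence every site of $W$ is a sink.

If $W\neq\emptyset$, then $s'_t=0$, so a leaf of $t$ moves. By (4) the center moves too, and the claw of $t$ ends entirely home. If $W=\emptyset$, then $Q'_t=0$, and by (4) nothing in the track moves. This proves $\sigma'=\sigma_{T'}$.

Finally, every $b\in W$ has $U'_b=Y'_b=Z'_b=0$, which is (i), and $Y_b=0$, which is (ii). ∎

**Theorem 1.** *For every $k\ge3$ there are an unweighted graph and six colorings $\sigma_j$, $j\in\mathbb Z_6$, such that the only strong improvement from $\sigma_j$ leads to $\sigma_{j+1}$ and is an $(8,2)$-move. In particular, this game has no potential function for minimal $(8,2)$-moves.*

*Proof.* Apply Lemmas 2 and 3 to a single track that is a directed cycle of length 6. A strong improvement that is the only one available is minimal. ∎

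## 4 The complexity of reaching an equilibrium

We now use conflicts to make the tokens compute. Let $M$ be a deterministic Turing machine whose head is confined to a tape of $L$ cells.

There is one track for the head and one for each cell. The head track has a *main* site $(p,j)$ for each state $p$ and position $j$. The track of cell $j$ has a *main* site $(j,a)$ for each tape symbol $a$.

An *instruction* is a triple $(p,j,a)$ with $p$ non-halting. Suppose that it writes $a'$, enters state $p'$ and moves to position $j'$. For this instruction we add two directed paths with new *interior* sites:

$$(p,j)=h_0\to h_1\to\dots\to h_9=(p',j'),\qquad (j,a)=d_0\to d_1\to\dots\to d_6=(j,a').$$

Main sites have type 0, and $h_r$ and $d_r$ have type $r \bmod 3$. The three requirements on a token system clearly hold.

Sites of different cells never conflict. A head site and a cell site conflict unless they form one of the following *compatible* pairs:

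- two main sites;
- an interior head site of an instruction at position $j$, and a main site of a cell other than $j$;
- $(h_{r+1},d_r)$ or $(h_{r+2},d_r)$, for one and the same instruction and $0\le r\le6$.

A configuration of $M$ is represented by placing all tokens on the corresponding main sites. One step of $M$ is represented by the following fifteen moves of the tokens of the head and the scanned cell:

$$(h_0,d_0),\ (h_1,d_0),\ (h_2,d_0),\ (h_2,d_1),\ (h_3,d_1),\ \dots,\ (h_7,d_6),\ (h_8,d_6),\ (h_9,d_6).$$

Concatenating these sequences along the computation of $M$ gives a finite or infinite sequence $T_0,T_1,\dots$ of configurations.

**Lemma 4.** *If $T_u$ represents a halting configuration, then $\sigma_{T_u}$ is an SE. Otherwise $\sigma_{T_u}$ has exactly one strong improvement, and it is an $(8,2)$-move to $\sigma_{T_{u+1}}$.*

*Proof.* The move to $\sigma_{T_{u+1}}$ exists by Lemma 2. We exclude all others by Lemma 3.

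Suppose that all tokens are on main sites. The head's site and all its successors conflict with every interior cell site, so by (i) no cell token moves. In a halting state the head's site has no successor. In any other state, only the successor belonging to the correct instruction is compatible with the scanned cell.

Now let the head be on an interior site of an instruction at position $j$. This site and its successor conflict with all interior sites of the other cells. So only the head and cell $j$ can move, and there are three cases.

- *The tokens are at $(h_{r+1},d_r)$ with $0\le r\le6$.* In the track of cell $j$, the site $h_{r+1}$ is compatible only with $d_r$ and, if $r\ge1$, with $d_{r-1}$. Every successor of $d_r$ therefore conflicts with $h_{r+1}$, and it has the same type. By (ii), only the head moves.
- *The tokens are at $(h_{r+2},d_r)$ with $0\le r\le5$.* The site $h_{r+3}$ conflicts with $d_r$ and has the same type, so by (ii) the head stays. The only successor of $d_r$ compatible with $h_{r+2}$ is $d_{r+1}$.
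- *The tokens are at $(h_8,d_6)$.* Every successor of $d_6$ conflicts with both $h_8$ and $h_9$. By (i), only the head moves. ∎

**Theorem 2.** *Fix $k\ge3$, $8\le q\le\infty$ and $2\le x\le\infty$. Given an unweighted graph and a coloring, it is PSPACE-complete to decide whether some sequence of $(q,x)$-moves leads to a $(q,x)$-stable coloring. Moreover, there are instances with arbitrarily large $n$ in which such a sequence exists, is unique, and has length $2^{\Omega(n)}$. Both statements remain true if only minimal moves are allowed.*

*Proof.* Validity of a move, minimality and stability can be checked by exhaustive search in polynomial space. Guessing the sequence one coloring at a time places the problem in NPSPACE, which equals PSPACE.

It is PSPACE-complete to decide whether a given deterministic machine, confined to the cells of a given input, halts. The game above is built from the machine in polynomial time. By Lemma 4, the only possible dynamics from $\sigma_{T_0}$ is $\sigma_{T_0},\sigma_{T_1},\dots$, and it consists of minimal $(8,2)$-moves. It reaches a stable coloring if and only if $M$ halts.

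For the length bound, let $M$ be a fixed machine that increments a binary counter between two end markers until it overflows. It halts after $2^{\Omega(L)}$ steps. There are $O(L)$ sites, so $n=(3k+1)N=O(L)$. ∎

There are only $k^n$ colorings, so the length bound is optimal up to the constant in the exponent. Note also that all colorings visited have the same cut size, and each of them is both a 7-SE and a 1-LSE.

## 5 Convergence for special cases

We now drop the restrictions on coalitions and restrict the graph instead. We give two sufficient conditions for convergence, and then one example that limits both.

### Large girth

**Proposition 2.** *In a graph of girth $\rho$, every minimal strong improvement by fewer than $2^{\rho/2}$ players enlarges the cut. Hence, if $\rho>2\log_2 n$, minimal strong improvements reach an SE within $m$ steps.*

*Proof.* If the cut does not grow, (1) gives $e_C(\sigma)\ge|C|$. By the remark after (2), each member also has a neighbor in $C$ of a different color. So $C$ induces at least $3|C|/2$ edges. By the Moore bound for irregular graphs [1], a graph of average degree at least 3 and girth at least $\rho$ has at least $2^{\rho/2}$ nodes. ∎

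### Bounded degree

**Proposition 3.** *If the maximum degree is at most $3k-1$, every sequence of minimal strong improvements has fewer than $(m+1)^2$ steps. In particular, an SE exists.*

*Proof.* Let $\beta(\sigma)\in\{0,\dots,m\}$ be the dimension of the cycle space of the subgraph of monochromatic edges. We show that $(S,-\beta)$ increases lexicographically. This is clear if $|C|=1$.

Otherwise (2) shows that all members have cost at most 2. So $e_C(\sigma)\le|C|$, and by (1) the cut does not shrink. If its size is unchanged, then $e_C(\sigma)=|C|$, so $C$ is a union of monochromatic cycles. After the move every member has cost at most 1 and lies on no monochromatic cycle. Nothing changes outside $C$, so $\beta$ decreases. ∎

### A sparse graph with cyclic dynamics

**Theorem 3.** *For every $k\ge3$ there are arbitrarily large unweighted graphs of maximum degree $3k+2$ and girth $\Omega(\log n)$ on which three minimal strong improvements form a cycle.*

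*Proof.* Let $H_0$ be the 8-regular Cayley graph of $\mathbb Z_6\times\mathbb Z_3$ with generators $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$ and $\pm(4,1)$. We say that $v=(a,t)$ lies in *layer* $t$, and we write $i=a\bmod 3$. The node $v$ has fee 0 for colors $i$ and $i+1$, and fee 3 for every other color. With Lemma 1(ii), the maximum degree becomes $8+3(k-2)=3k+2$.

For $s\in\mathbb Z_3$, let $\sigma_s$ give $v$ color $i+1$ if $t=s$, and color $i$ otherwise. The colors around $v$ are as follows.

| node | $\sigma_{t-1}$ | $\sigma_t$ | $\sigma_{t+1}$ |
|---|---|---|---|
| $v=(a,t)$ | $i$ | $i+1$ | $i$ |
| $(a-1,t-1)$, $(a-4,t-1)$ | $i$ | $i-1$ | $i-1$ |
| $(a+1,t+1)$, $(a+4,t+1)$ | $i+1$ | $i+1$ | $i-1$ |
| $(a,t-1)$ | $i+1$ | $i$ | $i$ |
| $(a,t+1)$ | $i$ | $i$ | $i+1$ |
| $(a-1,t)$ | $i-1$ | $i$ | $i-1$ |
| $(a+1,t)$ | $i+1$ | $i-1$ | $i+1$ |
| **cost of $v$** | 3 | 2 | 1 |

Thus $\sigma_s\to\sigma_{s+1}$ is a strong improvement by layers $s$ and $s+1$.

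*Minimality.* Consider any strong improvement from $\sigma_s$ by a subset of these two layers. Nobody moves to a color with fee 3.

If $(a,s+1)$ moves, it needs cost at most 2 in color $i+1$. Two of its neighbors of that color lie in the third layer and stay, so $(a,s)$ and $(a+1,s+1)$ must move. If $(a,s)$ moves, it needs cost at most 1 in color $i$. Its neighbor $(a,s-1)$ stays, so $(a,s+1)$ and $(a-1,s)$ must move.

These implications run along the prism $R_s$ formed by the hexagons of layers $s$ and $s+1$ and the rungs $\{(a,s),(a,s+1)\}$. They go both ways along each rung, and one way around each hexagon.

The same analysis holds in any finite covering graph of $H_0$, with fees and colorings pulled back. There too every implication lies on a directed cycle of implications. So the move $\sigma_s\to\sigma_{s+1}$ is minimal whenever the preimage of $R_s$ is connected. It remains to find covers of large girth in which all three preimages are connected.

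*The cover.* The matrices

$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$

freely generate a free group [11]. Hence so do the conjugates $g_j=B^jAB^{-j}$, $j\geq1$.

Label the edges $\{(a,t),(a+1,t)\}$ with $0\le a\le4$, which form a forest, by the identity. Orient the remaining edges and label them by distinct $g_j$. Traversing an edge backwards inverts its label. For a prime $p$, take the node set $V(H_0)\times SL_2(\mathbb F_p)$, and join $(u,\gamma)$ to $(v,\gamma g)$ whenever the edge from $u$ to $v$ has label $g$.

*Girth.* A cycle of length $\lambda$ in the cover projects to a closed walk without backtracking. The edges labeled by the identity form a forest, so the label of this walk is a nonempty reduced word of length at most $\lambda$ in the $g_j$. It is therefore an integer matrix different from the identity but congruent to it modulo $p$. Its entries are at most $K^\lambda$ in absolute value, for an absolute constant $K$. Hence $K^\lambda\ge p-1$.

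The trees of Lemma 1(ii) create no cycles, and the final graph has $n=O(k^2p^3)$ nodes. Its girth is therefore $\Omega(\log n)$.

*Connectivity.* Consider two closed walks in $R_s$ from $(0,s)$. One goes around layer $s$. The other crosses the rung, goes around layer $s+1$ and returns. Their labels have the form $g$ and $g'g''g'^{-1}$, where $g,g',g''$ are, up to inversion, three distinct free generators.

These two matrices are unipotent and do not commute, and for large $p$ they do not commute modulo $p$ either. In a basis formed by their fixed vectors, they are nontrivial upper and lower unitriangular matrices. Since $p$ is prime, their powers give all elementary matrices, so they generate $SL_2(\mathbb F_p)$. Hence the preimage of $R_s$ is connected. ∎

In terms of the maximum degree $\Delta$, Proposition 3 says that $\lceil(\Delta+1)/3\rceil$ colors guarantee convergence of minimal improvements. By Theorem 3, one color fewer does not suffice when $\Delta\equiv2\pmod 3$ and $\Delta\ge11$.

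## 6 Conclusions and future work

On unweighted graphs with $k\ge3$, the size of the cut is as good a potential function as any other with respect to the size and the locality of minimal coalitions. It works for seven players and for cliques. For eight players at distance two no potential function works, and the dynamics can carry out any polynomial-space computation.

Our methods leave open whether minimal improvements can cycle when the maximum degree is $3k$ or $3k+1$. They also leave open whether every unweighted graph has an 8-SE. By Theorem 1, a proof that it does cannot rely on following strong improvements from an arbitrary coloring.

## Appendix A: omitted proofs

### Proof of Proposition 1

The statements in [2,4] assume that $\sigma$ is a Nash equilibrium. We give a short proof that needs only (2).

The case $|C|=1$ follows from (1), so let $|C|\ge2$. Let $n_i$ and $n'_i$ count the members of color $i$ before and after the move. Let $\kappa$ be the number of colors with $n_i>0$. By the remark after (2), members move only to these colors, so $\kappa\ge2$.

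If $\kappa=2$, the two colors are exchanged. Then $e_C(\sigma')=e_C(\sigma)$, and the cut grows by (1). This covers $k=2$.

If $C$ is a clique and $v$ moves to color $i$, then

$$\delta_v^i(\sigma)-n_i+n'_i-1=c_v(\sigma')<c_v(\sigma)\le\delta_v^i(\sigma).$$

So $n'_i\le n_i$ for every color. Both sides sum to $|C|$, so equality holds throughout, and again $e_C(\sigma')=e_C(\sigma)$.

Finally, let $|C|\le7$ and $\kappa\ge3$. Let $a_i$ count the edges between members of old color $i$ that become bichromatic. By (1), the cut grows by at least $\sum_i(n_i-a_i)$.

- If $\kappa=3$, each class splits between at most two colors, so $a_i\le\lfloor n_i^2/4\rfloor$. For $n_i=1,\dots,5$, the term $n_i-a_i$ is at least $1,1,1,0,-1$, respectively. At most one class has four or more members, so the sum is at least 1.
- If $\kappa\ge4$, use $a_i\le\binom{n_i}{2}$. For $n_i=1,\dots,4$, the term is at least $1,1,0,-2$, respectively. At most one class has three or more members, so the sum is again at least 1. ∎

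### Proof of Lemma 1

A node of cost zero takes part in no strong improvement.

(i) Add a complete $k$-partite graph with parts of size $3N$, and give part $i$ color $i$. Join each $v\in H$ to $f_v(i)$ of the first $2N$ nodes of part $i$. The last $N$ nodes of each part have cost zero and never move. Any other new node has cost at most $N$, and it would have cost at least $N$ in any other color.

(ii) For each $v$ and $i$, attach to $v$ exactly $f_v(i)$ new nodes of color $i$. Give each of them $k-1$ pendant neighbors, one of every other color. The pendant nodes have cost zero and never move. Each remaining new node has cost at most 1, and it would have cost at least 1 in any other color. ∎
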